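# Separation-network synthesis with one feed and linear costs: tight size bounds for rigorous super-structures and linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation-network synthesis with sharp separators and linear costs can be solved exactly by building a rigorous super-structure and deriving a linear program from it. This paper determines, up to constant factors, how small each of these objects can be for one feed-stream, $n$ components and $P\ge2$ product-streams. The smallest super-structure that is rigorous for all such problems has $\Theta(n^2\min\{n,P\})$ separators, with arbitrary mixing and recycling allowed. The smallest exact linear program in which the product specification enters the right-hand sides affinely has $\Theta(n^2\max\{n,P\})$ inequalities in the worst case, for large $n$. With two products, therefore, quadratically many separators suffice, but cubically many inequalities can be necessary. This remains true if the linear program is designed for a single known feed and known separation costs.

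*Keywords:* Process synthesis; Separation network; Rigorous super-structure; Lower bound; Extended formulation

## 1. Introduction

An exact method for separation-network synthesis (SNS) needs a super-structure that contains an optimal network, and a model that finds it. Kovács, Ercsey, Friedler and Fan (2000) supplied both for sharp separators whose costs are proportional to their loads. For one feed-stream of $n$ components, their algorithm SNS-LMSG creates $(3^{n-1}-1)/2$ separators, and their model is a linear program. They also pointed out the difficulty of identifying a rigorous super-structure without superfluous units.

Polynomial size is reached by merging streams that contain the same consecutive components. This idea goes back to work on separation sequencing (Hendry & Hughes, 1972; Andrecovich & Westerberg, 1985), and Heckl, Friedler and Fan (2009) developed a reduced super-structure for SNS. In the present setting, merging gives $(n^3-n)/6$ separators. In the other direction, examples are known in which optimal networks contain recycles or repeated separators (Kovács, Friedler & Fan, 1993; Kovács, Ercsey, Friedler & Fan, 1998). To the author's knowledge, no superlinear lower bound has been published for either the super-structure or the model.

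The present paper gives matching upper and lower bounds for both. The upper bounds use standard arguments, and the lower bounds are the contribution. The first must allow for separators shared by streams of different composition. The second must allow for variables with no physical meaning.

The second bound uses the covering method of Yannakakis (1991). That method has given lower bounds for many combinatorial polytopes (e.g. Fiorini, Massar, Pokutta, Tiwary & de Wolf, 2015; Kaibel & Weltge, 2015). Related results concern formulations based on treewidth (Faenza, Muñoz & Pokutta, 2018) and the spanning tree polytope (arXiv:2612.14834). The obstacle in SNS is the scarcity of data. A two-product problem is described by only $3n-1$ numbers, and the cost of a separation cannot be chosen freely, being a degree of difficulty times a mass.

## 2. Rigorous super-structure

### 2.1. Class of problems

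The feed-stream contains amounts $f_1,\dots,f_n>0$ of ranked components. A separator of type $i$ sends components $1,\dots,i$ to its top outlet and the others to its bottom outlet. Its cost is its inlet mass times the degree of difficulty $d_i>0$. Mixers and dividers are free.

The product-streams are numbered $0,\dots,P-1$. Product $q$ must receive the fraction $\rho_{qc}\ge0$ of component $c$, where $\sum_q\rho_{qc}=1$. The array $\rho$ is the *specification*.

An *operation* of a finite network consists of splitting ratios, possibly zero, and finite nonnegative component flows that satisfy the balances. Loops are permitted. For given $f$ and $d$, let $\operatorname{opt}(\rho)$ be the least cost of meeting $\rho$, over all networks and operations.

**Definition 1.** A network whose separators have fixed types is a *rigorous super-structure* for $(n,P)$ if, for every $f$, $d$ and $\rho$, it has an operation meeting $\rho$ at cost $\operatorname{opt}(\rho)$. The least number of separators in such a network is $S(n,P)$.

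This is the notion of Kovács et al. (2000), applied to all single-feed problems with given $n$ and $P$.

### 2.2. Size of a rigorous super-structure

**Theorem 1.** *Let $n,P\ge2$.*

*(a) $S(n,P)\le\min\{(n^3-n)/6,\ (n-1)(n(P-1)+1)\}$.*

*(b) Let $i,k,m$ be positive integers with*
$$k\le P-1,\qquad k+2m+1\le i\le n-1-2k .$$
*There is an instance for which every optimal network has at least $km$ separators of type $i$. There is also such an instance for type $n-i$.*

*(c) $S(n,P)=\Theta(n^2\min\{n,P\})$, with absolute implied constants.*

All proofs are in Appendix A. The constants in Theorem 1 are moderate:
$$\tfrac38n^2-O(n)\le S(n,2)\le n^2-1, \tag{1}$$
$$\tfrac1{32}n^3-O(n^2)\le S(n,P)\le\tfrac16(n^3-n)\qquad(P\ge n). \tag{2}$$

In the instance of part (b), streams of $km$ different compositions must all be separated between components $i$ and $i+1$. Any two of them need different treatment afterwards, so they cannot share a separator.

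## 3. Mathematical programming model

Write $(a,b]$ for the *interval* of components $a+1,\dots,b$, and put $W_b=f_1+\dots+f_b$ and $W_0=0$. Let $\lambda_{acb}$ be the fraction of the feed that, restricted to $(a,b]$, enters a separator of type $c$. Let $\mu_{abq}$ be the fraction that, restricted to $(a,b]$, goes to product $q$. The merged form of the model of Kovács et al. (2000) is
$$\min\sum_{a<c<b}d_c(W_b-W_a)\lambda_{acb} \tag{3}$$
subject to $\lambda,\mu\ge0$ and
$$\sum_{a<c<b}\lambda_{acb}+\sum_q\mu_{abq}=\mathbf 1[a=0,\ b=n]+\sum_{b'>b}\lambda_{abb'}+\sum_{a'<a}\lambda_{a'ab}\qquad(0\le a<b\le n), \tag{4}$$
$$\sum_{a<c\le b}\mu_{abq}=\rho_{qc}\qquad\text{for all }q,c. \tag{5}$$

It will be compared with every model of the following kind.

**Definition 2.** Fix $f$, $d$ and $P$. A *linear model* is a linear program
$$\min\{e\cdot\xi+e_0(\rho):\ A\xi\ge b(\rho),\ A'\xi=b'(\rho)\}$$
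whose optimal value is $\operatorname{opt}(\rho)$ for every specification $\rho$. Here $e_0,b,b'$ are affine in $\rho$, and $e,A,A'$ do not depend on $\rho$. The *size* of the model is its number of inequalities, including sign restrictions.

Variables and equations are not counted, and all coefficients may depend arbitrarily on $f$ and $d$. The model need not come from a super-structure, and it need only return the optimal cost.

**Theorem 2.** *(a) For all $f$, $d$ and $P$, (3)–(5) is a linear model of size $(n^3-n)/6+Pn(n+1)/2$.*

*(b) There are absolute constants $\kappa>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $P\ge2$, there are $f$ and $d$ for which every linear model has size at least $\kappa\,n^2\max\{n,P\}$.*

The proof of (b) stores six numbers, each with about $\sqrt n$ possible values, in the positions of three separations. Further separations are forced to reveal every pair of these numbers in the product compositions. A linear description of the possible pairwise statistics then needs about $(\sqrt n)^6$ inequalities.

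The number of separators and the size of the model thus behave differently. The difference persists when all equipment is counted.

**Corollary.** *For fixed $P\ge2$, there is a rigorous super-structure with $O(n^2)$ separators and $O(n^2\log n)$ units and linkages in total. A linear model needs $\Theta(n^3)$ inequalities in the worst case.*

**Remark.** In both lower bounds, all degrees of difficulty can be taken arbitrarily close to 1. The bounds on $S(n,P)$ and on model size also hold if only strictly positive specifications must be handled. They therefore apply to methods, such as SNS-LMSG, that first inspect which components each product contains.

## 4. Examples

### 4.1. Example 1

Example 4 of Kovács et al. (2000) has six components and four products. SNS-LMSG creates 121 separators for it, and the reported model has 1094 variables. The merged network has 35 separators, and (3)–(5) has 119 variables.

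Theorem 2 shows that, as $n$ grows, reformulation within Definition 2 can improve on the merged model by at most a constant factor in the worst case. Theorem 1 shows that the merged network has the least possible order of separators exactly when $P=\Omega(n)$.

### 4.2. Example 2

Table 1 gives the instance of Theorem 1(b) for $k=m=2$, $i=7$ and $n=12$. For every sufficiently small $\varepsilon>0$, each optimal network has at least four separators of type 7. They treat components 4–10, 4–11, 5–10 and 5–11. Their top and bottom outlets go next to separators of types $(5,8)$, $(5,9)$, $(6,8)$ and $(6,9)$, respectively.

**Table 1.** Data for Example 2

| $c$ | $f_c$ | $d_c$ | $\rho_{0c}$ | $\rho_{1c}$ | $\rho_{2c}$ |
|---|---|---|---|---|---|
| 1 | $16+\varepsilon$ | 1 | 1 | 0 | 0 |
| 2 | $\varepsilon$ | 1 | 1/2 | 1/2 | 0 |
| 3 | $4-\varepsilon$ | 1 | 0 | 1/2 | 1/2 |
| 4 | $\varepsilon$ | 1 | 1/2 | 1/4 | 1/4 |
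| 5 | $1-\varepsilon$ | $1+2\varepsilon$ | 1 | 0 | 0 |
| 6 | $\varepsilon$ | $1+4\varepsilon$ | 1/2 | 1/2 | 0 |
| 7 | $1-2\varepsilon$ | 1 | 0 | 1 | 0 |
| 8 | $1+\varepsilon$ | $1-2\varepsilon$ | 1 | 0 | 0 |
| 9 | $\varepsilon$ | $1-4\varepsilon$ | 1/2 | 1/2 | 0 |
| 10 | $1-\varepsilon$ | $1+2\varepsilon$ | 0 | 1 | 0 |
| 11 | $\varepsilon$ | $1+4\varepsilon$ | 1/2 | 1/2 | 0 |
| 12 | $8-2\varepsilon$ | – | 1 | 0 | 0 |

## 5. Conclusions

For one feed-stream, sharp separators and linear costs, both parts of the method of Kovács et al. (2000) now have tight size bounds. A rigorous super-structure needs $\Theta(n^2\min\{n,P\})$ separators. A linear model with affine right-hand sides needs $\Theta(n^2\max\{n,P\})$ inequalities in the worst case.

These bounds concern exact optimality, and the hard instances contain trace components. The constant $\kappa$ obtained here is extremely small, so Theorem 2 fixes the growth rate but gives no useful numerical bound at industrial sizes. It does not bound the running time of algorithms that adapt the constraint matrix to the numerical specification. The best constants and the dependence on the number of feed-streams are not determined here.

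## Appendix A. Proofs of theorems

### A.1. Networks as mixtures of plans

A *plan* $s$ starts from $(0,n]$, repeatedly splits an interval $(a,b]$ into $(a,c]$ and $(c,b]$, and assigns each final interval to a product. It is thus an ordered binary tree with labelled leaves. A split at *cut* $c$ costs $d_c(W_b-W_a)$, and $\operatorname{cost}(s)$ is the sum over all splits. The plan meets a 0–1 specification $\rho^s$.

Given an operation of a network, send the interval $(0,n]$ from the feed as a single *parcel*. At a divider, a parcel chooses an outlet at random according to the splitting ratios, independently of all other choices. At a separator of type $c$, a parcel $(a,b]$ splits in two if $a<c<b$. Otherwise it leaves whole through the appropriate outlet, which is called an *idle pass*.

**Lemma 1.** *If the operation meets $\rho$, this process almost surely ends and defines a random plan $s$ with $\mathbb E\rho^s=\rho$. The operation costs at least $\mathbb E\operatorname{cost}(s)$, and strictly more if an idle pass has positive probability. Moreover,*
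$$\operatorname{opt}(\rho)=\min\{\mathbb E\operatorname{cost}(s):\ \mathbb E\rho^s=\rho\}, \tag{A1}$$
*where the minimum is over all distributions of plans.*

**Proof.** Component $c$ follows a Markov chain on the streams, with a substochastic transition matrix $T_c$. Its flow vector satisfies $\phi=f_c\iota+\phi T_c$, where $\iota$ is the unit vector of the feed-stream. Iteration gives
$$\phi\ge f_c\sum_{j\ge0}\iota T_c^{\,j}.$$
Thus the flow in each stream is at least $f_c$ times the expected number of visits. Since flows are finite, the component almost surely reaches a product.

The probability of reaching product $q$ is at most $\rho_{qc}$. Both quantities sum to 1 over $q$, so they are equal. Applying the flow inequality at separator inlets shows that the operation costs at least the expected cost of all splits and idle passes. Every idle pass has positive cost.

Conversely, any distribution of plans is realized by dividing the feed among separate trees of separators. This proves (A1). ∎

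Equation (A1) restates the loopless optimality result of Kovács et al. (2000). The parcel process is needed because Theorem 1(b) concerns every optimal network.

**Proof of Theorems 1(a) and 2(a).** Give each interval a mixer followed by a divider. Link that divider to every product and to one separator for each cut inside the interval. Link the feed and each separator outlet to the mixer of the corresponding interval. This network has $\binom{n+1}{3}$ separators.

Every solution of (4)–(5) gives an operation of this network with cost (3). Every distribution of plans gives a solution with the same expected cost, by taking $\lambda$ and $\mu$ to be the probabilities of the corresponding splits and assignments. This proves Theorem 2(a) and the first bound in Theorem 1(a).

The linear program (A1) has at most $n(P-1)+1$ independent equations. It therefore has an optimal solution supported on at most that many plans. A plan uses each cut at most once. So it suffices to provide $n(P-1)+1$ separators of each type, with all possible linkages. ∎

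### A.2. A construction of instances

A *scheme* starts with two end vertices in a row. Each further vertex $v$ is inserted between two current neighbours, its *parents* $l(v)$ and $r(v)$. Number the final row $0,\dots,K+1$. The insertions form an ordered binary tree whose leaves are the $K+1$ final gaps. One final gap is *marked*.

Each vertex has a finite nonempty domain $\Omega_v$ and an injective function $\omega_v:\Omega_v\to\mathbb R$. The end vertices have one-point domains and $\omega=0$. Each inner vertex also has a function $\tau_v:\Omega_v\to\mathbb R$. For a *configuration* $w\in\prod_v\Omega_v$, put
$$H(w)=\sum_{v=1}^K\tau_v(w_v)\bigl[\omega_{r(v)}(w_{r(v)})-\omega_{l(v)}(w_{l(v)})\bigr].$$
A function of $w$ is *separable* if it is a sum of functions of one vertex each. A *penalty* is a nonnegative function $E=H+\Phi$ with $\Phi$ separable.

A scheme defines a feed with $n=1+\sum_{v=1}^K|\Omega_v|$ components, as follows. Identify the positions $0,\dots,n$ with the pairs $(v,a)$, $a\in\Omega_v$, ordered first by $v$ and then by $\omega_v(a)$. The positions belonging to $v$ form *zone* $v$. The component between zones $j$ and $j+1$ is the *anchor* $A_j$. The anchor in the marked gap is the marked anchor.

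Let $D_j$ be the depth of gap $j$ in the tree, and put $D=\max_jD_j$ and $B_v=\sum_{j<v}2^{D-D_j}$. Define
$$W_{(v,a)}=B_v+\varepsilon\,\omega_v(a),\qquad d_{(v,a)}=1+\varepsilon\,\tau_v(a). \tag{A2}$$
For small $\varepsilon>0$, all amounts $f_c=W_c-W_{c-1}$ and all degrees of difficulty are positive.

A plan is *admissible* if it sends:

- the marked anchor $A_{j^*}$ to some product $q\ge1$, called the *label* of the plan;
- each anchor $A_j$ with $j-j^*$ odd to product 0;
- every other anchor to product 1.

Let $R$ be the set of specifications that vanish on all anchor–product pairs excluded by these rules. A distribution of plans with mean in $R$ is supported on admissible plans.

An admissible plan is *regular* if it uses exactly one cut from each inner zone and its tree is the tree of the scheme. Regular plans correspond bijectively to pairs consisting of a configuration $w$ and a label $q$.

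Let $c=(v,a)$ be a cut. In a regular plan, components $c$ and $c+1$ go to the same product unless $w_v=a$. In that case they accompany $A_{v-1}$ and $A_v$, exactly one of which goes to product 0. Hence
$$\mathbf 1[w_v=a]=\pm(\rho^s_{0,c}-\rho^s_{0,c+1}). \tag{A3}$$
If zone $v$ borders the marked anchor, then also
$$\mathbf 1[w_v=a,\ q=q']=\pm(\rho^s_{q',c}-\rho^s_{q',c+1})\qquad(q'\ge1). \tag{A4}$$
In each formula the sign depends only on $v$.

Given a penalty $E$, call a plan *tight* if it is regular and $E(w)=0$.

**Lemma 2.** *For every sufficiently small $\varepsilon>0$, there is an affine function $\ell$ such that $\operatorname{cost}(s)\ge\ell(\rho^s)$ for all admissible plans, with equality exactly for tight plans.*

**Proof.** By (A2), a regular plan costs
$$C_0+\varepsilon\Psi(w)+\varepsilon^2H(w),$$
where $C_0=\sum_j2^{D-D_j}D_j$ and $\Psi$ is separable. Use (A3) to express $C_0+\varepsilon\Psi-\varepsilon^2\Phi$ as an affine function $\ell$ of the specification. For regular plans,
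$$\operatorname{cost}(s)-\ell(\rho^s)=\varepsilon^2E(w).$$
For every plan, $\ell(\rho^s)\to C_0$ as $\varepsilon\to0$.

In an admissible plan, consecutive anchors go to different products. The anchors therefore lie in distinct leaves, say at depths $h_j$, and $\sum_j2^{-h_j}\le1$. As $\varepsilon\to0$, the cost tends to $\sum_j2^{D-D_j}h_j$. The inequality $\ln t\le t-1$ gives
$$(\ln2)\sum_j2^{-D_j}(D_j-h_j)\le\sum_j2^{-h_j}-1\le0 .$$
The left side is zero only if $h_j=D_j$ for every $j$. In that case $\sum_j2^{-h_j}=1$, so the plan has no other leaves. An ordered full binary tree is determined by its sequence of leaf depths, so the plan is regular.

Every irregular admissible plan thus has limiting cost greater than $C_0$. There are finitely many plans, and the lemma follows. ∎

### A.3. The lower bound for super-structures

**Proof of Theorem 1(b).** Build a scheme by inserting:

1. $U$ between the ends;
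2. $Z$ between $U$ and the right end;
3. $X$ between $U$ and $Z$;
4. $I$ between $X$ and $Z$;
5. $Y$ between $X$ and $I$;
6. $V$ between $I$ and $Z$.

The final order is $U,X,Y,I,V,Z$. Mark the gap between $U$ and $X$. With $[t]=\{1,\dots,t\}$, take
$$\Omega_U=[i-1-2m],\quad \Omega_X=\Omega_Y=[m],\quad\Omega_I=\{0\},\quad\Omega_V=[k],\quad\Omega_Z=[n-1-i-k].$$
There are $n-1$ cuts, zone $I$ is cut $i$, and both $\Omega_U$ and $\Omega_Z$ contain $[k]$.

Denote the values by the corresponding lower-case letters, and let $\omega$ be the identity on each inner domain. Put $\tau_Z(z)=2z$, $\tau_Y(y)=2y$ and $\tau_V(v)=-2v$, with $\tau=0$ elsewhere. Then $H=-2zu-2yx-2vz$, so
$$E=(z-u)^2+(y-x)^2+(v-z)^2$$
is a penalty. Choose $\varepsilon$ by Lemma 2.

Let $\rho^*$ be the average specification of the $km$ tight plans with $u\in[k]$, $x\in[m]$ and label $q=u$. Then $\rho^*\in R$, and Lemmas 1 and 2 give $\operatorname{opt}(\rho^*)=\ell(\rho^*)$.

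Consider any operation of any network meeting $\rho^*$ at this cost. Almost surely its random plan is tight and no idle pass occurs. By (A4), $\rho^*$ determines the joint distribution of $(q,u)$ and that of $(q,x)$. Hence $q=u$ almost surely, and $(q,x)$ is uniform on $[k]\times[m]$. Since $z=u$, every pair $(x,z)\in[m]\times[k]$ has positive probability.

For each such pair, choose a separator $\sigma$ of type $i$ that, with positive probability, splits the parcel bounded by cuts $(X,x)$ and $(Z,z)$. Call the first separator or product reached from an outlet the *next stop*. Only mixers and dividers intervene, so the distribution of the next stop depends on the outlet alone.

The plan is almost surely tight and has no idle pass. The next stop from the top outlet of $\sigma$ is therefore almost surely a separator of type $(Y,x)$. From the bottom outlet it is almost surely a separator of type $(V,z)$. Thus $\sigma$ determines both $x$ and $z$, and the $km$ chosen separators are distinct.

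Reversing the order of the components gives the instance for type $n-i$. ∎

**Proof of Theorem 1(c), (1) and (2).** A rigorous super-structure must serve all these instances, so the bounds for different types add. For $n\ge8$, put $m=\lfloor n/8\rfloor$ and $k=\min\{P-1,m\}$. Part (b) applies whenever $3m+1\le i\le6m-1$, which gives
$$S(n,P)\ge2m^2\min\{P-1,m\}.$$
For $n<8$, use $S(n,P)\ge1$. Together with (a), this proves (c).

For (1) and (2), sum over $n/2<i\le n-3$ and over the reflected types. For (1), take $k=1$ and $m=\lfloor(i-2)/2\rfloor$. For (2), take $k=\lfloor(n-1-i)/2\rfloor$ and $m=\lfloor(i-1-k)/2\rfloor$. The leading coefficients are
$$2\int_{1/2}^1\frac t2\,dt=\frac38,\qquad 2\int_{1/2}^1\frac{(1-t)(3t-1)}8\,dt=\frac1{32}.\qquad∎$$

### A.4. Realizing bilinear terms

In $H$, a vertex interacts with both parents through the same function $\tau_v$. The next lemma uses chains of copies to obtain independent interactions.

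Let $\Omega=\{0,\dots,M-1\}^2$. A *pattern* is a row grown from two vertices by insertions, as above. All its vertices, including the first two, have domain $\Omega$. Its *edges* are the pairs that are neighbours at some stage. A pattern with $g$ vertices has $2g-3$ edges.

**Lemma 3.** *Let $Q\ge0$ be a function on the configurations of a pattern with $g$ vertices. Suppose $Q$ is a separable function plus one bilinear form for each edge. Then there are a scheme with $9g-12$ inner vertices, all with domain $\Omega$, and a penalty $E$ such that:*

1. *Each inner vertex represents a pattern vertex, and every pattern vertex is represented.*
2. *$E=0$ exactly when all representatives of each pattern vertex have the same value and these values form a zero of $Q$.*
3. *Any two final neighbours in the pattern are represented by two final neighbours in the scheme.*

**Proof.** *The vertices.* Insert *primary* representatives of the first two pattern vertices between the ends, one after the other. Then follow the growth of the pattern.

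Each new pattern edge will be represented by neighbours $v_0,v_1$, where $v_1$ is primary and was inserted after $v_0$. For $j=0,1,2,3$ in turn, insert $v_{j+2}$ between $v_j$ and $v_{j+1}$, representing the same pattern vertex as $v_j$. Up to reflection, the result is
$$v_0,\ v_2,\ v_4,\ v_5,\ v_3,\ v_1 .$$
If a pattern vertex is later inserted on this edge, insert its primary representative between $v_4$ and $v_5$, and treat the two new edges in the same way. This gives $g+4(2g-3)$ inner vertices, and properties 1 and 3 hold.

*The codes.* Each inner vertex receives a linear form on $\mathbb R^2$, its *code*. The forms
$$\gamma(a)=Ma_1+a_2,\qquad\gamma'(a)=(M+1)a_1+a_2$$
are linearly independent, and each is injective on $\Omega$. Primary vertices receive $\gamma$.

Consider one edge. Write $\gamma_j$ for the code of $v_j$, so that $\gamma_0$ is already defined and $\gamma_1=\gamma$. If $a$ and $b$ denote the values at $v_0$ and $v_1$, the bilinear form of the edge can be written as
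$$G(a,b)=\alpha(a)\gamma(b)+\alpha'(a)\gamma'(b)$$
with linear forms $\alpha,\alpha'$. For a parameter $\theta>0$ common to all edges, set
$$\gamma_2=\theta\alpha-\gamma_0,\qquad\gamma_3=\gamma',\qquad\gamma_4=\theta\alpha'-\gamma_2,\qquad\gamma_5=\gamma .$$
By induction, every code tends to $\gamma$, $-\gamma$ or $\gamma'$ as $\theta\to0$. Fix $\theta$ so small that all codes are injective on $\Omega$.

*The penalty.* Let $t(v)$ be the step at which $v$ was inserted, and let $0<\delta<1$. Take $\omega_v$ to be $\delta^{t(v)}$ times the code of $v$. For primary vertices put $\tau=0$. For the others put
$$\tau_{v_{j+2}}=\pm\delta^{-t(v_{j+1})}\gamma_j ,$$
with the plus sign if $v_{j+1}$ is the right parent. Writing $w_j$ for the value at $v_j$, the term of $v_{j+2}$ in $H$ is
$$\gamma_j(w_{j+2})\gamma_{j+1}(w_{j+1})-\Lambda\,\gamma_j(w_{j+2})\gamma_j(w_j),\qquad\Lambda=\delta^{t(v_j)-t(v_{j+1})}\ge1/\delta .$$
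Adding separable terms turns this into
$$\gamma_j(w_{j+2})\gamma_{j+1}(w_{j+1})+\frac\Lambda2\bigl(\gamma_j(w_{j+2})-\gamma_j(w_j)\bigr)^2. \tag{A5}$$
Let $E$ be the sum of all expressions (A5), plus $\theta$ times the separable part of $Q$ evaluated at the primary vertices.

Only the coefficients $\Lambda$ in $E$ depend on $\delta$. The codes are injective and the domains are finite. Hence, for small $\delta$, $E>0$ whenever some $w_{j+2}\ne w_j$.

Otherwise all representatives of each pattern vertex agree. The four expressions (A5) of an edge then sum to
$$(\gamma_0+\gamma_2)(a)\,\gamma_1(b)+(\gamma_2+\gamma_4)(a)\,\gamma_3(b)=\theta\,G(a,b).$$
So $E=\theta Q$ on these configurations. Thus $E$ is a penalty and has property 2. ∎

### A.5. A covering bound

The next lemma concerns part of the unique-disjointness matrix used by Fiorini et al. (2015). Its proof is a sunflower argument of the kind introduced into lower bounds by Razborov (1985), and no novelty is claimed for it.

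A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the kernel. Erdős and Rado (1960) proved that any family of more than $p!\,h^p$ distinct $p$-element sets contains a sunflower with $h+1$ members. A *rectangle* in a matrix is the product of a set of rows and a set of columns.

**Lemma 4.** *Let $\Gamma_1,\dots,\Gamma_p$ be disjoint nonempty finite sets. Form a matrix with a row for each subset $J$ of their union, a column for each set $t$ containing exactly one element of every $\Gamma_j$, and entries $(1-|J\cap t|)^2$. Any cover of its positive entries by rectangles without zero entries has at least $\prod_j|\Gamma_j|/C_p$ members, where*
$$C_p=p!\sum_{h\ge1}h^p(1-2^{-p})^{h-1}<\infty .$$

**Proof.** Choose $J$ uniformly at random. Give a rectangle $\mathcal A\times\mathcal B$ the weight
$$\sum_{t\in\mathcal B}\Pr[J\in\mathcal A\mid J\cap t=\emptyset].$$
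All disjoint pairs must be covered, so the weights in a cover sum to at least $\prod_j|\Gamma_j|$. It suffices to bound each weight by $C_p$.

For $t\in\mathcal B$, let $h(t)\ge1$ be the size of a largest sunflower in $\mathcal B$ containing $t$. Condition on $J\cap t=\emptyset$. The other $h(t)-1$ members, with the kernel removed, are nonempty and are disjoint from $t$ and from each other. Independently, each of these members meets $J$ in exactly one element with probability at least $2^{-p}$. Any such event produces a zero entry and excludes $J$ from $\mathcal A$. Hence
$$\Pr[J\in\mathcal A\mid J\cap t=\emptyset]\le(1-2^{-p})^{h(t)-1}.$$
The sets with $h(t)=h$ contain no sunflower with $h+1$ members, so there are at most $p!\,h^p$ of them. Summing over $h$ proves the bound. ∎

### A.6. The lower bound for linear models

**Proof of Theorem 2(b).** Let $n\ge926$, and put $N=\lfloor\sqrt{(n-2)/924}\rfloor$ and $M=2N$. Then $N^2\ge n/4000$.

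*Step 1: the pattern.* Each pattern vertex will carry an expression in three vectors $x,y,z\in\mathbb Z^2$. Suppose two neighbours carry $b$ and $b'$. To *read* this pair, do the following for $j=1$ and then for $j=2$.

Insert a vertex carrying $b+b'$ between them. Between this vertex and the one carrying $b'$, insert a vertex carrying $b$. The row now contains
$$b,\quad b+b',\quad b,\quad b'.$$
In the first two gaps, insert vertices carrying $(b_j,b'_1)$ and $(b_j,b'_2)$, respectively. Continue with the third gap, whose ends again carry $b$ and $b'$.

Reading adds eight vertices and leaves a pair of neighbours carrying $b,b'$. Each new expression is a linear function of the expressions at its two parents, because those determine $b$ and $b'$ linearly.

Start with two vertices carrying $x$ and $z$, and read them. Insert a vertex carrying $y$ between the resulting neighbours $x,z$. Then read the pairs $x,y$ and $y,z$. The pattern has 27 vertices. Any two of the six coordinates $x_1,x_2,y_1,y_2,z_1,z_2$ are carried together by some vertex, and two final neighbours carry $x$ and $y$.

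For each of the 24 vertices added by reading, take the squared distance between its value and the prescribed linear function of its parents' values. Let $Q$ be the sum. A vertex and its parents are pairwise joined by edges, so $Q$ satisfies the hypothesis of Lemma 3. At a zero of $Q$, each vertex has the value of its expression. Every choice of six coordinates in $\{0,\dots,N-1\}$ gives a zero.

*Step 2: the instance.* Lemma 3 gives a scheme with 231 inner vertices, and hence $924N^2$ cuts. Insert one more vertex next to the left end, with $\tau=0$, any injective $\omega$, and a domain of size $n-1-924N^2\ge1$. The penalty is unaffected. Mark a final gap between representatives of $x$ and $y$, and take $f$ and $d$ from Lemma 2.

Consider two lists of quantities attached to a tight plan:

- the six coordinates, so that $p=6$;
- $x_1,x_2,y_1,y_2$ and the label $q$, so that $p=5$.

For each coordinate in the list, let $\Gamma_j$ be a separate copy of $\{0,\dots,N-1\}$. For the label, use a copy of $\{1,\dots,P-1\}$. For $J\subseteq\bigcup_j\Gamma_j$, let $\nu_J(s)$ count the listed quantities whose values belong to $J$. A value outside its set $\Gamma_j$ is not counted.

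The function $(1-\nu_J)^2$ is a sum of terms involving at most two quantities each. On tight plans, a term involving only coordinates is a function of one vertex, so it is affine in $\rho^s$ by (A3). A term involving the label is affine in $\rho^s$ by (A4). For either list, there are therefore affine functions $T_J$ with
$$T_J(\rho^s)=(1-\nu_J(s))^2\ge0\qquad\text{for all tight }s. \tag{A6}$$

*Step 3: the cover.* This step is the argument of Yannakakis (1991). Take a linear model of size $L$. Let $\Pi$ be the polyhedron of pairs $(\rho,\xi)$ that satisfy its constraints together with
$$\rho\in R,\qquad e\cdot\xi+e_0(\rho)=\ell(\rho).$$
It is described by equations and at most $L+nP$ inequalities $g_j\ge0$. Put $g_0=1$.

If $(\rho,\xi)\in\Pi$, then $\operatorname{opt}(\rho)\le\ell(\rho)$. By Lemmas 1 and 2, $\rho$ is an average of specifications of tight plans. Thus $T_J\ge0$ on $\Pi$. Conversely, $\operatorname{opt}(\rho^s)=\ell(\rho^s)$ for every tight plan $s$, so $\rho^s$ extends to a point of $\Pi$.

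By the affine form of Farkas' lemma, there are coefficients $\beta_{Jj}\ge0$ with
$$T_J=\sum_{j\ge0}\beta_{Jj}\,g_j\qquad\text{on }\Pi .$$
For each column $t$ of the matrix in Lemma 4, choose a tight plan with the values $t$ and extend its specification to a point $\pi_t\in\Pi$. By (A6),
$$(1-|J\cap t|)^2=\sum_{j\ge0}\beta_{Jj}\,g_j(\pi_t).$$
The rectangles $\{J:\beta_{Jj}>0\}\times\{t:g_j(\pi_t)>0\}$ cover the positive entries and contain no zero entry. Applying Lemma 4 to both lists gives
$$L+nP+1\ \ge\ \max\left\{\frac{N^6}{C_6},\ \frac{N^4(P-1)}{C_5}\right\}.$$
The right side is at least an absolute constant times $n^2\max\{n,P\}$. Once $n$ exceeds an absolute constant, $nP+1$ is at most half of it. ∎

### A.7. The corollary and the remark

**Proof of the Corollary.** For every $t\ge2$, there is a directed network with $t$ inputs, $t$ outputs and $O(t\log t)$ arcs that realizes every bijection between inputs and outputs by vertex-disjoint paths (Beneš, 1964). Take $t=2n-1$, and replace each vertex by a mixer followed by a divider.

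Form a module from this network and one separator of each type. The inputs are a share of the feed and the $2(n-1)$ separator outlets. The outputs are the $n-1$ separator inlets and $n$ dividers, each linked to all products. A plan has at most $n$ leaves, so the module can execute any plan.

As in Section A.1, $n(P-1)+1$ modules form a rigorous super-structure. For fixed $P$, it has the stated size. The claim about linear models is Theorem 2. ∎

**Proof of the Remark.** The claim about degrees of difficulty follows from (A2).

The value of a linear program with affine right-hand sides, if finite somewhere, is a polyhedral convex function. Its domain is closed, and it is continuous there. A model that agrees with (A1) on strictly positive specifications therefore agrees with it on all specifications.

Now fix $f$ and $d$, and suppose a network is optimal for all strictly positive specifications. Approximate an arbitrary $\rho$ by such specifications. For an optimal operation of each, record the expected component loads of the separators in the parcel process. Record also the next-stop distributions of the feed and the separator outlets, choosing them arbitrarily for unreached outlets.

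These data define optimal operations of the fully linked network on the same separators. They are bounded, because the costs are bounded and $d>0$. A subsequence therefore converges to an operation meeting $\rho$ at cost $\operatorname{opt}(\rho)$. Theorem 1(b) thus applies to the same set of separators. ∎
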